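# Convergence Rates of Expected Improvement under Hidden Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Many black-box evaluations can fail, and a failure reveals neither the objective value nor the size of the violation. A standard remedy multiplies expected improvement by the probability of success under a Gaussian process classifier. This rule, expected feasible improvement (EFI), is known to converge almost surely, but its rate has remained open. We determine the rate for Matérn priors in dimension $d$. If the latent constraint has smoothness $\nu_c$, the expected simple regret after $T$ evaluations is $T^{-\min\{\nu_c,2\}/d+o(1)}$, whatever the smoothness of the objective. No algorithm has a better exponent, even if it is told the objective in advance. When both smoothness parameters exceed 2, the regret of EFI is $\tilde O(T^{-1-2/d})$ in probability. For a fixed objective in the reproducing kernel Hilbert space, we prove that EFI can be polynomially suboptimal, and we find its exact worst-case exponent when the objective's smoothness is at most $d$.

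## 1 Introduction

Bayesian optimization uses Gaussian process (GP) models to decide where to evaluate an expensive function. In simulation, hyperparameter tuning and robotics, some evaluations return no value because a solver diverges, memory runs out, or a robot falls [9, 15, 16, 17]. Such failures are called *hidden* or *crash* constraints. The problem is

$$\min_{x\in X} f(x)\quad\text{subject to}\quad c(x)\le 0,\qquad X=[0,1]^d. \tag{1}$$

An evaluation at $x$ reports whether $c(x)\le0$ and, if so, returns $f(x)$. The value of $c$ is never observed. Observations are noise-free.

The usual acquisition function is the product of expected improvement (EI) and a probability of feasibility [20]. For hidden constraints, the probability comes from a classifier [9, 15, 16]. Bachoc, Helbert and Picheny [1] formulated this method with a GP conditioned on the observed signs of $c$. They proved almost sure convergence when $f$ and $c$ are drawn from the priors. To our knowledge, no rate is known. Bect et al. [2] raise the question of rates for one-step Bayesian designs in general.

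Existing rates concern other observation models or other algorithms. Bull [5] analyzed unconstrained EI for objectives in a reproducing kernel Hilbert space (RKHS). Wang et al. [21] studied the product rule when the values of $c$ are observed. They use those values to bound the probability of feasibility at the optimum from below. For hidden constraints, Iwazaki et al. [13] gave regret bounds for a modified upper confidence bound method. They need no prior on the feasible set, but they assume that an optimum lies in its interior.

We work in the model of [1] and allow the optimum to lie on the boundary of the feasible set. Let $\nu_f,\nu_c$ be the Matérn smoothness parameters and put

$$s_c=\min\{\nu_c,2\}.$$

We make three contributions.

- Under the priors, EFI has expected simple regret $T^{-s_c/d+o(1)}$ for all $\nu_f,\nu_c>0$. This exponent is optimal among all algorithms (Theorems 3.2 and 3.5).
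- If $\nu_f,\nu_c>2$, as for the common Matérn-5/2 kernel, the regret is $\tilde O(T^{-1-2/d})$ in probability (Theorem 3.4).
- For fixed RKHS objectives, EFI is suboptimal whenever $\nu_f<d+s_c$. For $\nu_f\le d$, its worst-case expected regret is $T^{-\nu_fs_c/(d(d+s_c))+o(1)}$ (Theorem 3.8).

Section 2 defines the models and the algorithm. Section 3 states the results and outlines the arguments, and Section 4 concludes. The appendices contain the proofs.

## 2 Background

### 2.1 Gaussian process models for $f$ and $c$

The priors are independent centered GPs on $\mathbb R^d$. Their kernels $k_f,k_c$ are Matérn with unit variance and fixed parameters, and their RKHSs are $H_f,H_c$. A fixed point $x_0\in X$ is known to be feasible. Accordingly, $\mathbb P$ denotes the prior $\mathbb P^0$ conditioned on $c(x_0)\le0$, so $\mathbb P\le2\mathbb P^0$. Write $F=\{x\in X:c(x)\le0\}$.

We call an evaluated point a *success* if it lies in $F$. Let $\mathbb P_t$ and $\mathbb E_t$ denote conditioning on the history of $x_0,\dots,x_t$. Each step observes a function of $c$ and possibly a function of $f$, at a point determined by the past. By induction, $f$ and $c$ remain independent under $\mathbb P_t$.

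The posterior of $f$ is the GP conditioned on its values at the successes. We write $\mu_t$ and $\sigma_t$ for its mean and standard deviation. The posterior of $c$ is the prior conditioned on the observed signs, and it is not Gaussian. The probability of feasibility is

$$p_t(x)=\mathbb P_t(c(x)\le0).$$

### 2.2 Expected feasible improvement

Let $f_t^+$ be the smallest objective value among the successes. With $Z\sim\mathcal N(0,1)$, define

$$EI_t(x)=\mathbb E_Z\big(f_t^+-\mu_t(x)-\sigma_t(x)Z\big)_+,\qquad a_t=\max_{x\in X}p_t(x)EI_t(x).$$

Both factors are continuous. Ties are broken by a fixed measurable rule.

> **Algorithm 1 (EFI).** Observe $f(x_0)$. For $t=0,1,2,\dots$:
> 1. Choose $x_{t+1}\in\arg\max_{x\in X}p_t(x)EI_t(x)$.
> 2. Observe whether $x_{t+1}\in F$, and update the model of $c$.
> 3. If $x_{t+1}\in F$, observe $f(x_{t+1})$ and update the model of $f$.

## 3 Convergence rates of EFI

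The simple regret is $r_t=f_t^+-f^*$, where $f^*=\min_Ff$. Positive constants $C$ and $\kappa$ may change between occurrences. They never depend on $t$ or $T$.

### 3.1 Simple regret upper bound under Bayesian assumptions

**Assumption 3.1.** The pair $(f,c)$ is drawn from $\mathbb P$.

**Technical challenges under Bayesian assumptions.** A sign gives no shrinking confidence interval for $c$, and a failure leaves $\sigma_t$ unchanged. Bounds on sums of posterior variances therefore say nothing about the failed steps. One can compare EFI with a grid of $T$ points instead. When the constraint is active, however, rounding the optimum to a feasible grid point can cost order $T^{-1/d}$ even for smooth functions. It costs more when $f$ is rough.

**Theorem 3.2.** *Under Assumption 3.1, for all $\nu_f,\nu_c>0$, EFI satisfies*

$$\mathbb E\,r_T\le T^{-s_c/d+o(1)}.$$

*If $\nu_f,\nu_c>2$, then $\mathbb E\,r_T\le CT^{-2/d}(\log T)^{6/d+1/2}$ for $T\ge2$.*

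**Sketch of proof for Theorem 3.2.** We compare EFI with the *edges* of a grid. On a small cube, (1) is nearly a linear program with one constraint besides the box, so it has a near-optimal solution on an edge.

Along that edge, the improving points and the feasible points contain two random intervals that are independent under the posterior. The probability that these intervals meet is at most a logarithmic factor larger than the best probability that they share a prescribed point. The product $p_tEI_t$ controls the latter probability. Hence, with $N$ edges, each step removes about a $1/N$ fraction of the regret in excess of the discretization error.

For rough $f$, we refine the grid near the best observed points. Few cells need refinement, because a GP has few separated near-minimizers. A Cameron–Martin shift of the posterior then absorbs the error in linearizing $f$.

**Remark 3.3 (Other kernels and inexact maximization).** The proof of the second bound also applies when either kernel is squared exponential. If EFI is maximized only up to a constant factor, only the constants in Theorem 3.2 change.

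#### 3.1.1 Improved rate in probability

Typical runs converge faster than the expectation.

**Theorem 3.4.** *Let Assumption 3.1 hold with $\nu_f,\nu_c>2$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for every $T\ge2$, with probability at least $1-\varepsilon$,*

$$r_T\le C_\varepsilon\,T^{-1-2/d}(\log T)^{6/d+1/2}.$$

**Sketch of proof for Theorem 3.4.** Almost surely, $f$ grows at least quadratically on $F$ away from the optimum. At each regret scale, a bounded number of edges near the incumbent then suffices. Thus $r_t$ is of order at most $a_t$ in probability. The expectations of $a_t$ for $t\ge\lfloor T/2\rfloor$ sum to at most $\mathbb E\,r_{\lfloor T/2\rfloor}$.

### 3.2 Simple regret lower bound

**Theorem 3.5.** *Under Assumption 3.1, every algorithm satisfies*

$$\mathbb E\,r_T\ge\kappa\,T^{-s_c/d}(\log T)^{-1/2}\qquad(T\ge2).$$

*This holds even if the algorithm is randomized and knows $f$.*

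**Sketch of proof for Theorem 3.5.** Consider an infeasible region where $f$ is low and the minimum of $c$ is barely positive. We show that observations outside the region cannot locate that minimum. A small Cameron–Martin shift creates a feasible island there without changing any observation.

**Remark 3.6 (Optimality).** Theorems 3.2 and 3.5 show that EFI attains the Bayes-optimal exponent for every pair of Matérn priors. Smoothness of $c$ beyond 2 does not improve the exponent.

### 3.3 Simple regret bounds under a frequentist objective assumption

**Assumption 3.7.** The objective is fixed, with $\|f\|_{H_f}\le B$ for a given $B>0$. The constraint is drawn from its prior conditioned on $c(x_0)\le0$. The algorithm is unchanged.

**Theorem 3.8.** *Let $\theta=s_c/(d+s_c)$. Under Assumption 3.7, the following hold.*

*(a) Uniformly in $f$, EFI satisfies $\mathbb E\,r_T\le T^{-\theta\min\{\nu_f/d,\,1\}+o(1)}$.*

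*(b) There is a single infinitely differentiable $f$ for which EFI has $\mathbb E\,r_T\ge T^{-\theta\nu_f/d-o(1)}$.*

*(c) Uniformly in $f$, grid search followed by bisection satisfies $\mathbb E\,r_T\le T^{-\min\{\nu_f,s_c\}/d+o(1)}$.*

**Sketch of proof for Theorem 3.8.** For (a), every sublevel set of $f$ has a small subset that usually contains a feasible point whenever the whole set does. We compare the acquisition values on these subsets with the value at $x_{t+1}$. For (b), we take $f$ constant outside one region. Uncertainty about this plateau keeps $a_t$ large, so EFI stops searching for islands too early. Part (c) uses the edge argument of Theorem 3.2.

**Remark 3.9 (Comparison of the two settings).** Parts (a) and (b) match when $\nu_f\le d$. Parts (b) and (c) show that EFI is not minimax when $\nu_f<d+s_c$. For Matérn-5/2 kernels and $d=4$, its exponent is $1/2$ under the prior and $5/24$ for the worst RKHS objective.

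## 4 Conclusions

In the model where its consistency was established, EFI has the optimal regret exponent, and that exponent depends only on the dimension and the smoothness of the constraint. Optimality can fail for a fixed objective. All our guarantees are with respect to the constraint prior and use fixed hyperparameters. We do not treat a fixed constraint function, and the exact exponent in Theorem 3.8 remains undetermined for $\nu_f>d$.

## A Background information and preliminary results

Throughout the proofs, $T$ is sufficiently large. Bounded $T$ is absorbed into the constants.

### A.1 Standard facts

**Bump functions.** The Matérn-$\nu$ RKHS is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm. In particular, the prior has full support in $C(X)$.

Fix a smooth $\zeta:\mathbb R^d\to[0,1]$ that equals 1 on the closed unit ball and is supported in the open ball of radius 2. Put $\zeta_{y,h}=\zeta((\cdot-y)/h)$. For $h\le\sqrt d$ and bumps with disjoint supports,

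$$\Big\|\sum_jb_j\zeta_{y_j,h}\Big\|^2\le Ch^{-2\nu}\sum_jb_j^2. \tag{2}$$

This follows by scaling at integer Sobolev orders and interpolating.

**Path regularity.** Call $s$ *admissible for* $\nu$ if $0<s<\nu$ and $s\le2$. Let $[g]_s$ be the least $K$ such that every $z\in X$ has a vector $v$ with $|v|\le K$ and

$$|g(y)-g(z)-v\cdot(y-z)|\le K|y-z|^s\qquad(y\in X).$$

For admissible $s$, Matérn sample paths have $[g]_s<\infty$ [7]. By Fernique's theorem [3], both $[g]_s$ and $\sup_X|g|$ have sub-Gaussian tails. For $g$ in the RKHS, Sobolev embedding gives $[g]_s\le C\|g\|$.

**Cameron–Martin theorem** [3]. Let $W$ be a centered GP and let $g$ belong to its RKHS. The law of $W+g$ has density

$$\exp\big(\langle g,W\rangle-\|g\|^2/2\big),\qquad\text{where }\langle g,W\rangle\sim\mathcal N(0,\|g\|^2),$$

with respect to the law of $W$. The two laws are equivalent, and their total variation distance is at most $\|g\|$.

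The RKHS of the centered posterior of $f$ consists of the $g\in H_f$ that vanish at all successes, with the same norm. Every such $g$ satisfies

$$|g(x)|\le\|g\|\,\sigma_t(x). \tag{3}$$

### A.2 Margins and edges

For real $\delta$, define

$$f^*_\delta=\min\{f(x):x\in X,\ c(x)\le-\delta\text{ or }x=x_0\}.$$

Under $\mathbb P$ we have $f_0^*=f^*$. If $f^*_\delta<f_t^+$, the minimum is attained at a point with $c\le-\delta$.

The first lemma is a simple form of Gaussian anti-concentration (cf. [6]).

**Lemma A.1.** *For compact $A\subset X$ and $\delta>0$, $\mathbb P(-\delta<\min_Ac\le0)\le C\delta$, with $C$ independent of $A$. Under either assumption, $\mathbb E(f^*_\delta-f^*)\le C\delta$.*

*Proof.* Let $g$ be a multiple of $k_c(\cdot,x_0)$ with $g\ge1$ on $X$. Then

$$\mathbb P^0(\min_Ac\le-\delta)\ge\mathbb P^0\big(\min_A(c+\delta g)\le0\big)\ge\mathbb P^0(\min_Ac\le0)-\delta\|g\|.$$

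Since $\mathbb P\le2\mathbb P^0$, the first claim follows. For the second, condition on $f$ and take $A=\{f\le y\}$. This gives $\mathbb P(f^*\le y<f^*_\delta\mid f)\le C\delta$. Integrate over $y\in[\min_Xf,f(x_0)]$ and take expectations. ∎

For a segment $e\subset X$, let $g_e$ be the affine interpolant of $g$ at the endpoints. Set

$$\bar g_e=g_e+\sup_e|g-g_e|,$$

which is an affine majorant of $g$ on $e$.

**Lemma A.2.** *Suppose $[f]_{s'},[c]_s\le K$ with $s,s'\le2$. Let $Q\subset X$ be a cube of side $h$, and let $z\in Q$. There are an edge $e$ of $Q$ and a point $y\in e$ with*

$$\bar f_e(y)\le f(z)+3dKh^{s'},\qquad\bar c_e(y)\le c(z)+3dKh^s.$$

*Proof.* Let $L_f,L_c$ be the affine approximations at $z$. Their errors on $Q$ are at most $\epsilon_f=dKh^{s'}$ and $\epsilon_c=dKh^s$. For $g\in\{f,c\}$ and any edge $e$, we have $|g_e-L_g|\le\epsilon_g$ on $e$. Hence $\bar g_e\le L_g+3\epsilon_g$.

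Let $y$ be a vertex of the polytope $Q\cap\{L_c\le c(z)\}$ that minimizes $L_f$. The polytope contains $z$, so $L_f(y)\le f(z)$. At least $d-1$ independent box constraints are active at $y$, so $y$ lies on an edge of $Q$. ∎

Define $\Psi(p)=p(1+\log(1/p))$ for $0<p\le1$, with $\Psi(0)=0$ and $\Psi(p)=1$ for $p\ge1$. This function is concave and satisfies

$$\Psi(p)\le2\sqrt p,\qquad\Psi(p)\le w+p\log(1/w)\quad(0<w\le1). \tag{4}$$

Let $W(e,\lambda)$ be the event that some $y\in e$ has $\bar f_e(y)\le\lambda$ and $\bar c_e(y)\le0$.

**Lemma A.3.** *Under Assumption 3.1, for every $u>0$ and every segment $e$ determined by the history,*

$$\mathbb P_t\big(W(e,f_t^+-u)\big)\le4\Psi(a_t/u).$$

*Proof.* We may assume $p=a_t/u\le1$. Identify $e$ with $[0,1]$, and put

$$J_1=\{\bar f_e\le f_t^+-u\},\qquad J_2=\{\bar c_e\le0\}.$$

These sets are independent under $\mathbb P_t$. Each is empty or is a closed interval containing an endpoint. By Markov's inequality, every $y\in e$ satisfies

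$$\mathbb P_t(y\in J_1)\,\mathbb P_t(y\in J_2)\le\frac{EI_t(y)}u\,p_t(y)\le p. \tag{5}$$

So the two intervals share an endpoint of $e$ with probability at most $2p$.

If they meet without sharing an endpoint, they contain opposite endpoints. Consider the case $0\in J_1$, $1\in J_2$. Let $U=\max J_1$ if $0\in J_1$, and $U=-1$ otherwise. Let $V=\min J_2$ if $1\in J_2$, and $V=2$ otherwise. In this case the intervals meet exactly when $V\le U$.

Put $q(y)=\mathbb P_t(U\ge y)$. By (5), $q(y)\,\mathbb P_t(V\le y)\le p$ for $y\in[0,1]$. For any random variable $U$, we have $\mathbb P_t(q(U)\le w)\le w$. Independence now gives

$$\mathbb P_t(V\le U)\le\mathbb E_t\min\{1,p/q(U)\}\le\int_0^1\min\{1,p/w\}\,dw=\Psi(p).$$

The opposite case is symmetric. The total is at most $2p+2\Psi(p)\le4\Psi(p)$. ∎

## B Proofs for the upper bounds under Bayesian assumptions

Posterior independence gives

$$a_t=\mathbb E_t(r_t-r_{t+1}). \tag{6}$$

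The next lemma combines (6) with the usual recursion for greedy algorithms [18].

**Lemma B.1.** *Let $G$ be an event with $\mathbb P(G^c)\le CT^{-6}$, let $\xi\ge0$ be a random variable, and let $1\le N\le T/(60\log^3T)$. Suppose that for all $t<T$ and $u>0$,*

$$\mathbb P_t(G,\ r_t\ge\xi+u)\le N\big(\Psi(a_t/u)+T^{-5}\big). \tag{7}$$

*Then $\mathbb E\,r_T\le\mathbb E\,\xi+CT^{-3}$.*

*Proof.* Write $R_t=\mathbb E\,r_t$. Since $r_t\le2\sup_X|f|$, both $\mathbb E[r_t1_{G^c}]$ and $\mathbb E(r_t-T)_+$ are at most $CT^{-3}$. Integrate (7) over $u\in[T^{-3},T]$, using (4) with $w=T^{-5}$. By (6),

$$R_t\le b+L(R_t-R_{t+1}),\qquad b=\mathbb E\,\xi+CT^{-3},\quad L=20N\log^2T.$$

Thus $R_{t+1}-b\le(1-1/L)(R_t-b)$. It follows that $R_T\le b+R_0\exp(-T/L)\le b+R_0T^{-3}$. ∎

For rough objectives we also count near-minimizers. Counts of this kind were used for Brownian motion in [10].

**Lemma B.2.** *Fix $\eta,C_0>0$ and write $\nu=\nu_f$. Let $A\subset X$ be compact and nonempty, and let $\rho\ge T^{-C_0}$. With probability at least $1-CT^{-7}$, the set*

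$$\{x\in A:f(x)\le\min_Af+\rho^\nu\}$$

*meets at most $T^\eta$ cubes of the lattice of side $\rho$. The bound is uniform in $A$ and $\rho$.*

*Proof.* The case $\rho>1$ is trivial. Otherwise, consider the cubes $Q_j$ that meet $A$, with centers $y_j$. Split them into a bounded number of classes, so that the bumps $\zeta_{y_j,\sqrt d\rho}$ within each class have disjoint supports. Fix a class. We may assume it has more than $7\log T$ cubes.

By (2), for small $\kappa$ the functions $g_j=\kappa\rho^\nu\zeta_{y_j,\sqrt d\rho}$ satisfy $\|\sum b_jg_j\|^2\le\sum b_j^2$. Hence $k_f-\sum g_j\otimes g_j$ is positive semidefinite. We may therefore write $f=f'+\sum Z_jg_j$, where the $Z_j$ are independent standard normal variables that are also independent of $f'$. Given $f'$, the variables

$$M_j=(\kappa\rho^\nu)^{-1}\min_{A\cap Q_j}f$$

are independent Gaussians with variance 1.

Let $\Lambda(y)=\sum_j\mathbb P(M_j\le y\mid f')$, and choose $y_0$ with $\Lambda(y_0)=7\log T$. Then $\min_jM_j\le y_0$, except with probability $T^{-7}$. In that case every cube that we must count has $M_j\le y_0+\lambda$, where $\lambda=1/\kappa$.

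Let $\Phi$ be the standard normal distribution function. Comparing densities on $[-\beta,\infty)$ gives

$$\Phi(y+\lambda)\le\exp(\lambda\beta)\,\Phi(y)+\Phi(\lambda-\beta).$$

There are polynomially many cubes, so $\beta=C\sqrt{\log T}$ yields $\Lambda(y_0+\lambda)\le T^{\eta/3}$. By Chernoff's bound, at most $T^{\eta/2}$ of the $M_j$ are below $y_0+\lambda$, except with probability $T^{-7}$. Sum over the classes. ∎

### Proof of Theorem 3.2

Fix $s$ admissible for $\nu_c$. Let $K=C\sqrt{\log T}$ with $C$ large. For a dyadic mesh size $h$ chosen below, put $\delta=3dKh^s$.

**Case 1: $\nu_f>2$.** Let

$$G=\{[f]_s,[c]_s\le K\},\qquad\xi=f^*_\delta-f^*+\delta.$$

Suppose that $G$ holds and $r_t\ge\xi+u$. Then there is $z$ with $c(z)\le-\delta$ and $f(z)\le f_t^+-\delta-u$. By Lemma A.2, $W(e,f_t^+-u)$ holds for some edge $e$ of the $h$-grid.

Lemma A.3 and a union bound give (7) with $N=Ch^{-d}$. Choose $h\asymp(\log^3T/T)^{1/d}$ large enough for Lemma B.1 to apply. Together with Lemma A.1, this gives

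$$\mathbb E\,r_T\le CT^{-s/d}(\log T)^{3s/d+1/2}.$$

If $\nu_c>2$, take $s=2$. Otherwise let $s\uparrow\nu_c$.

**Case 2: $\nu:=\nu_f\le2$.** Put $b=\min\{\nu,1\}$. Fix a small $\eta>0$, and choose $h$ with $h^{-d}\asymp T^{1-(2+3d/\nu)\eta}$.

Let $\ell_0=h^{2/b}$, and consider the $O(\log T)$ scales $\ell=2^i\ell_0\le\sqrt d$ with $i\ge0$. For each scale, set

$$w_\ell=T^\eta\ell^b,\qquad\rho_\ell=(3w_\ell)^{1/\nu},\qquad u_\ell=T^{-\eta}\ell^\nu.$$

Let $h_\ell$ be the largest dyadic number not exceeding $\min\{h,\ell T^{-2\eta/\nu}\}$.

All these lengths are at least a fixed negative power of $T$. We can therefore choose $s'<\nu$ so close to $\nu$ that $[f]_{s'}\le K$ implies, at every scale,

$$|f(x)-f(z)|\le w_\ell\ \text{ whenever }|x-z|\le2\ell,\qquad 3dKh_\ell^{s'}\le T^\eta h_\ell^\nu\le u_\ell. \tag{8}$$

Let $G$ be the event that $[f]_{s'},[c]_s\le K$ and that the conclusion of Lemma B.2 holds for $A=F$ and every $\rho_\ell$. Since $F$ is independent of $f$, we have $\mathbb P(G^c)\le CT^{-6}$. Set

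$$\xi=2(f^*_\delta-f^*)+T^\eta h^2.$$

*Candidate edges.* Let $D_\ell$ be the set of successes with value at most $f_t^++w_\ell$. Call a cell of the $h_\ell$-grid a *candidate* if it contains a point that is within $2\ell$ of $D_\ell$ and farther than $\ell$ from every success. Put

$$N_0=CT^{(1+3d/\nu)\eta}h^{-d}.$$

Let $\mathcal E_\ell$ be the set of edges of the candidates if there are at most $N_0$ candidates, and let it be empty otherwise. This set is determined by the history.

We claim that if $G$ holds and $r_t\ge\xi+u$, then

$$W(e,f_t^+-u+u_\ell)\ \text{ holds for some }\ell\text{ and some }e\in\mathcal E_\ell. \tag{9}$$

Let $z$ attain $f^*_\delta$. Then $c(z)\le-\delta$ and

$$\Delta:=f_t^+-f(z)\ge(f^*_\delta-f^*)+w_{\ell_0}+u.$$

By (8), no success lies within $2\ell_0$ of $z$. Choose the scale $\ell$ for which the distance from $z$ to the nearest success lies in $(\ell,2\ell]$. By (8) again, this success belongs to $D_\ell$, and $\Delta\le w_\ell$. A cell containing $z$ is thus a candidate. Lemma A.2 and (8) give the event in (9) for one of its edges.

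It remains to count the candidates at this scale. Since $f_t^+-f^*\le2\Delta\le2w_\ell$, every point of $D_\ell$ is feasible and has value at most $f^*+\rho_\ell^\nu$. On $G$, the set $D_\ell$ is therefore covered by $T^\eta$ cubes of side $\rho_\ell\ge\ell$.

If $h_\ell=h$, there are only $h^{-d}$ cells in total. Otherwise the number of candidates is at most

$$CT^\eta(\rho_\ell/h_\ell)^d\le CT^{(1+3d/\nu)\eta}\,\ell^{-d(1-b/\nu)}.$$

If $\nu\le1$, the last factor is 1. If $1<\nu\le2$, it is at most $h^{-d}$, because $\ell\ge h^2$ and $1-1/\nu\le1/2$. Hence there are at most $N_0$ candidates, and (9) follows.

*Removing $u_\ell$.* Let $e\in\mathcal E_\ell$. Its cell has diameter at most $\ell/2$ and contains a point $y$ farther than $\ell$ from all successes. The bump $g=\zeta_{y,\ell/2}$ equals 1 on $e$ and vanishes at the successes. By (2),

$$\varrho:=\|u_\ell g\|\le CT^{-\eta}.$$

The pair $(f,c)$ satisfies $W(e,f_t^+-u+u_\ell)$ exactly when $(f-u_\ell g,c)$ satisfies $W(e,f_t^+-u)$. Under the shifted posterior, the log-density with respect to the original posterior has law $\mathcal N(\varrho^2/2,\varrho^2)$. It exceeds 1 with probability at most $T^{-5}$. Lemma A.3 therefore gives

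$$\mathbb P_t\big(W(e,f_t^+-u+u_\ell)\big)\le11\,\Psi(a_t/u)+T^{-5}.$$

A union bound in (9) proves (7) with $N=CN_0\log T\le CT^{1-\eta}\log T$. By Lemmas B.1 and A.1,

$$\mathbb E\,r_T\le C\delta+T^\eta h^2+CT^{-3}\le T^{-s/d+C'\eta},$$

where $C'$ depends only on $d$ and $\nu$. Let $\eta\downarrow0$ and $s\uparrow s_c$. ∎

### Proof of Theorem 3.4

For $K\ge1$, let $G_K$ be the event that the following hold:

1. $[f]_2,[c]_2\le K$.
2. $f^*_\delta\le f^*+K\delta$ for all $\delta>0$.
3. Some point $x^*$ satisfies $|x-x^*|^2\le K(f(x)-f^*)$ for all $x\in F$.

We first show that each property holds almost surely for some $K$, so that $\mathbb P(G_K)\to1$. Property 1 is path regularity.

For property 2, the function $\delta\mapsto f^*_\delta$ is bounded and monotone, so it is differentiable almost everywhere. Adding a constant to $c$ translates this function. By Cameron–Martin, it also changes the unconditioned law of $c|_X$ to an equivalent law. Fubini's theorem then gives differentiability at 0 almost surely, which implies property 2.

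For property 3, consider the concave Lipschitz function $V(v)=\min_{x\in F}(f(x)+v\cdot x)$. By Alexandrov's theorem [11], it has a second-order expansion at almost every $v$. For such $v$, there are $x^*$ and $K$ with

$$V(v+w)\ge V(v)+w\cdot x^*-K|w|^2/4\qquad\text{for all }w.$$

For $x\in F$, take $w=2(x^*-x)/K$. This yields $f(x)+v\cdot x-V(v)\ge|x-x^*|^2/K$. So property 3 holds for almost every linear tilt of $f$. Such tilts give equivalent laws on $X$, and Fubini's theorem applies again.

Now suppose that $G_K$ holds and $u\le r_t<2u$. Let $h\le1$ be the largest dyadic number with

$$\delta:=3dKh^2\le u/(4K).$$

By property 2, some $z$ has $c(z)\le-\delta$ and $f(z)\le f^*+u/4$. By property 3, $z$ lies within $2\sqrt{Ku}$ of the best success. The cells within this distance are determined by the history, and there are at most $C_K$ of them. By Lemma A.2, one of their edges satisfies $W(e,f_t^+-u/2)$. Lemma A.3 and (4) give

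$$\mathbb P_t(G_K,\ u\le r_t<2u)\le C_K\sqrt{a_t/u}.$$

By (6), some $t\in[\lfloor T/2\rfloor,T)$ has $\mathbb E\,a_t\le2\,\mathbb E\,r_{\lfloor T/2\rfloor}/T$. Sum the last display over $u=2^iu_0$ for $i\ge0$, and use $r_T\le r_t$. We obtain

$$\mathbb P(r_T\ge u_0)\le\mathbb P(G_K^c)+C_K\sqrt{\frac{\mathbb E\,r_{\lfloor T/2\rfloor}}{Tu_0}}.$$

Choose $K$ with $\mathbb P(G_K^c)\le\varepsilon/2$, and apply Theorem 3.2. ∎

## C Proofs for the lower bound

Choose concentric cubes $U_0\subset U_1\subset U_2$ with strictly increasing sides. Let $U_0,U_1$ be closed and $U_2$ open, with $\overline U_2\subset\operatorname{int}X\setminus\{x_0\}$. Put $O=X\setminus U_2$. Fix a smooth $\psi$ with values in $[0,1]$ that equals 1 on $U_1$ and has compact support in $U_2$.

Let $\mathcal A$ be the event that the minimum of $c$ on $\overline U_2$ lies in $(0,1)$ and is attained in $U_0$. Full support gives $\alpha:=\mathbb P(\mathcal A)>0$.

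Let $z$ be the minimizer of $c$ on $U_1$. It is almost surely unique, because $c$ is continuous and its increments have positive variance [14, Lemma 2.6].

**Lemma C.1.** *There is $\kappa_0>0$ with the following property. For every $n\ge1$ and every finite set $S$ that is a measurable function of $c|_O$,*

$$\mathbb P\big(z\in U_0,\ |S|\le n,\ \operatorname{dist}(z,S)\le\kappa_0n^{-1/d}\big)\le\alpha/8.$$

*Proof.* We work under $\mathbb P^0$. The first step is to show that the joint law of $(c|_O,c|_{U_1})$ is absolutely continuous with respect to the product of its marginals.

Write $c=m+c'$, where $m$ is the conditional mean given $c|_O$. The process $c'$ is independent of $c|_O$, and its RKHS is $H'=\{g\in H_c:g|_O=0\}$. We have $m=\sum_iZ_ie_i$, where the $Z_i$ are independent standard normal variables and $(e_i)$ is an orthonormal basis of $(H')^\perp$. We may take each $e_i$ to be a finite combination of functions $k_c(\cdot,y)$ with $y\in O$.

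Let $\chi$ be smooth and compactly supported, equal to 1 on $O$ and to 0 near $\operatorname{supp}\psi$. The kernel is smooth off the diagonal. For $x\in\operatorname{supp}\psi$ and every multi-index $\beta$, the reproducing property gives

$$\partial^\beta e_i(x)=\big\langle e_i,\ \chi\,\partial_x^\beta k_c(x,\cdot)\big\rangle.$$

By Bessel's inequality, $\sum_i|\partial^\beta e_i(x)|^2\le C_\beta$. Hence $\sum_i\|\psi e_i\|^2<\infty$, and $\psi m\in H'$ almost surely.

On $U_1$ we have $c=c'+\psi m$. By Cameron–Martin, almost every conditional law of $c|_{U_1}$ given $c|_O$ is equivalent to the law of $c'|_{U_1}$. So is their mixture, which is the marginal law. This proves absolute continuity.

Next we use stationarity, as in [19]. Put $\rho=\operatorname{dist}(U_0,\partial U_1)$. The points $y\in\mathbb R^d$ that are strict minimizers of $c$ on $B(y,\rho)$ form a stationary, $\rho$-separated point process. Its intensity is a finite multiple of Lebesgue measure. Therefore $\mathbb P^0(z\in A)\le C\operatorname{vol}(A)$ for $A\subset U_0$.

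Under the product law, the event in the lemma thus has probability at most $C\kappa_0^d$. By absolute continuity, its probability under the joint law tends to 0 with $\kappa_0$, uniformly in $S$ and $n$. Finally use $\mathbb P\le2\mathbb P^0$. ∎

**Lemma C.2.** *Let $n\ge2$, and let the finite set $S\subset U_1$ be a measurable function of $c|_O$ with $\mathbb P(\mathcal A,\ |S|\le n)\ge\alpha/2$. Then, with $\kappa$ independent of $S$ and $n$,*

$$\mathbb P\big(\emptyset\ne F\cap U_2\subset U_1\setminus S\big)\ge\kappa\,n^{-s_c/d}(\log n)^{-1/2}.$$

*Proof.* Take $h=\kappa_1n^{-1/d}$, with $\kappa_1\le\kappa_0/3$ so small that $h\le1/3$ and $3h<\operatorname{dist}(U_0,\partial U_1)$. Let $(y_j)$ be a maximal $h$-separated subset of $U_0$. Define

$$g_j(x)=\begin{cases}h^{\nu_c}\zeta_{y_j,h}(x),&\nu_c\le2,\\ \psi(x)\,(2h^2-|x-y_j|^2),&\nu_c>2.\end{cases}$$

In both cases $\|g_j\|\le C$ and $g_j=0$ on $O$. Moreover, $g_j\ge h^{s_c}$ on $B(y_j,h)$ and $g_j\le0$ outside $B(y_j,2h)$. Put

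$$\lambda=(\log(1/h))^{-1/2},\qquad\delta=\lambda h^{s_c}.$$

There are at most $Ch^{-d}$ indices $j$. So, for a large constant $C_1$, except with probability $\alpha/8$,

$$|\langle\psi,c\rangle|\le C_1,\qquad\lambda\max_j|\langle g_j,c\rangle|\le C_1. \tag{10}$$

By Lemma C.1, with probability at least $\alpha/4$, the event $\mathcal A$, the bounds (10) and the inequality $\operatorname{dist}(z,S)>3h$ hold together. By the pigeonhole principle, for some fixed $v\in[0,1)$ they hold together with $v<c(z)\le v+\delta$ with probability at least $\alpha\delta/8$. Partition this event into sets $\mathcal A_j$ on which $|z-y_j|\le h$.

Let $w_j=v\psi+\lambda g_j$, and take $c\in\mathcal A_j$. We have $c-v\psi>0$ on $U_2$. Hence $c-w_j>0$ on $U_2\setminus B(y_j,2h)$, while $(c-w_j)(z)\le0$. The ball $B(y_j,2h)$ lies in $U_1\setminus S$. The shift changes neither $S$ nor $c(x_0)$. Thus every path in $\mathcal A_j-w_j$ belongs to the event of the lemma.

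By Cameron–Martin and (10), $\mathbb P(\mathcal A_j-w_j)\ge\kappa\,\mathbb P(\mathcal A_j)$. A path in $\mathcal A_j-w_j$ has its nonempty feasible set in $U_2$ inside $B(y_j,2h)$. Each path therefore belongs to at most $5^d$ of these sets. Summing over $j$ gives probability at least $\kappa\delta$. ∎

### Proof of Theorem 3.5

By full support, $\min_Of-\max_{U_1}f\ge1$ with positive probability. Condition on such an $f$ and on the algorithm's random seed. Both are independent of $c$.

Define the *masked run* by reporting failure for every query in $U_2$ and answering truthfully elsewhere. Let $S$ be the set of its queries in $U_1$. This set is a function of $c|_O$, and $|S|\le T$.

On the event of Lemma C.2, the true run coincides with the masked run, by induction on the queries. All successes then lie in $O$, while $U_1$ contains a feasible point. Hence $r_T\ge1$. Apply Lemma C.2 with $n=T$. ∎

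## D Proofs under the frequentist objective assumption

Here $|f|\le B$, and $p_t$ is still the true conditional probability of success. Fix $s$ admissible for $\nu_c$.

**Lemma D.1.** *For every compact $A\subset X$ and $k\ge2$, there is a deterministic $\Gamma\subset A$ with $|\Gamma|\le Ck$ and*

$$\mathbb P(F\cap A\ne\emptyset,\ F\cap\Gamma=\emptyset)\le\beta_k:=Ck^{-s/d}\sqrt{\log k}.$$

*Proof.* Put $h=k^{-1/d}$, and lift $x$ to $(x,|x|^2)\in\mathbb R^{d+1}$. A compact convex subset of a fixed ball in $\mathbb R^{d+1}$ is within Hausdorff distance $h^2$ of a polytope with at most $Ch^{-d}$ vertices [4]. Apply this to the convex hull of the lift of $A$. Project the vertices onto that hull and use Carathéodory's theorem. This gives $\Gamma\subset A$ with $|\Gamma|\le Ck$, whose lifted hull is within $2h^2$ of the lifted hull of $A$.

Suppose $[c]_s\le K$, and let $z$ minimize $c$ on $A$. Since $r^s\le h^s+h^{s-2}r^2$ for $r\ge0$, there is $v$ with $|v|\le K$ such that

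$$c(y)\le c(z)+v\cdot(y-z)+Kh^s+Kh^{s-2}|y-z|^2\qquad(y\in X).$$

The right side is an affine function of the lift of $y$, with slope at most $CKh^{s-2}$. Hence $\min_\Gamma c\le c(z)+CKh^s$. Choose $K=C\sqrt{\log k}$ so that $\mathbb P([c]_s>K)\le k^{-2}$, and apply Lemma A.1. ∎

Bounds of the next type are known (cf. [5, 12]). We include a determinant proof in the style of [8].

**Lemma D.2.** *For $0<\epsilon\le1$, at most $C\epsilon^{-d/\nu_f}\log(2/\epsilon)$ successful steps have $\sigma_t(x_{t+1})\ge\epsilon$.*

*Proof.* Interpolation on an $h$-grid of $[-1,2]^d$ has posterior standard deviation at most $Ch^{\nu_f}$ on $X$ [22]. So some subspace of $H_f$ of dimension $M\le C\epsilon^{-d/\nu_f}$ is within $\epsilon/2$ of $k_f(\cdot,x)$ for every $x\in X$.

Suppose there are $m\ge2M$ such steps. Their kernel matrix has determinant at least $\epsilon^{2m}$, because conditioning on fewer points increases variances. Its $M$ largest eigenvalues sum to at most $m$, and the others sum to at most $m\epsilon^2/4$. The arithmetic–geometric mean inequality gives

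$$\epsilon^{2m}\le(m/M)^M(\epsilon^2/2)^{m-M}.$$

Therefore $2^{m/M-1}\le m/(M\epsilon^2)$, so $m\le CM\log(2/\epsilon)$. ∎

### Proof of Theorem 3.8(a)

Let $I_t=(f_t^+-f)_+$. By [5, Lemma 8], there is $C_B$ depending only on $B$ such that

$$I_t/C_B\le EI_t\le I_t+(B+1)\sigma_t.$$

As in [21], the product form of the acquisition function then gives $p_t(x)I_t(x)\le C_Ba_t$ for every $x$.

Consider the levels $y_i=-B+i/T$ in $[-B,B]$. Let $\Gamma_i$ be given by Lemma D.1 for $A=\{f\le y_i\}$. We have

$$r_t\le\frac1T+\frac1T\,\#\{i:f^*\le y_i<f_t^+\}.$$

For each $i$, the event that $f^*\le y_i$ but $F\cap\Gamma_i=\emptyset$ has probability at most $\beta_k$. For $y_i<f_t^+$, a union bound gives

$$\mathbb P_t(F\cap\Gamma_i\ne\emptyset)\le\frac{Cka_t}{f_t^+-y_i}.$$

Discard the highest level below $f_t^+$ and sum the harmonic series. This yields

$$\mathbb E\,r_t\le2/T+C\beta_k+Ck\log T\;\mathbb E\,a_t. \tag{11}$$

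Put $q=\min\{\nu_f/d,1\}$. The upper bound on $EI_t$ and Lemma D.2 imply

$$\sum_{t<T}\mathbb E\,a_t\le2B+(B+1)\int_0^1\min\{T,\ C\epsilon^{-d/\nu_f}\log(2/\epsilon)\}\,d\epsilon\le T^{1-q+o(1)}.$$

Average (11) over $t<T$, use $r_T\le r_t$, and take $k\asymp T^{qd/(d+s)}$. We obtain $\mathbb E\,r_T\le T^{-qs/(d+s)+o(1)}$. Let $s\uparrow s_c$. ∎

### Proof of Theorem 3.8(b)

We use the notation of Appendix C. Take $f=-\gamma\psi$ with $\gamma=B/\|\psi\|_{H_f}$. Let $\tau$ be the first index with $x_\tau\in F\cap U_2$.

For $t<\tau$, all observed values are zero, so EFI maximizes $p_t\sigma_t$. By (3), $\sigma_t\ge1/\|\psi\|_{H_f}$ on $U_1$. Since $\sigma_t\le1$,

$$p_t(x_{t+1})\ge\kappa\max_{U_1}p_t\qquad(t<\tau). \tag{12}$$

The volume of $F$ is almost surely positive. Choose $v>0$ with $\mathbb P(\operatorname{vol}F<2v)\le\alpha/8$. Let $\tau'$ be the first $t$ at which $\int_Xp_t=\mathbb E_t\operatorname{vol}F$ is below $v$. At that time, $\mathbb P_t(\operatorname{vol}F<2v)\ge1/2$. Hence $\mathbb P(\tau'<\infty)\le\alpha/4$.

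For $t<\min\{\tau,\tau',T\}$, the set $\{p_t\ge v/2\}$ has volume at least $v/2$. It therefore contains a point at distance at least $\kappa T^{-1/d}$ from all successes. By (2) and (3), $\sigma_t\ge\kappa T^{-\nu_f/d}$ at that point. Consequently,

$$p_t(x_{t+1})\ge p:=\kappa T^{-\nu_f/d}. \tag{13}$$

Call step $t$ a *probe* if $t<\min\{\tau,\tau',T\}$ and $x_{t+1}\in U_1$. Let $Y$ be the number of probes, and put

$$q_j=\mathbb P(F\cap U_1\ne\emptyset,\ Y\ge j).$$

A successful probe is the last probe. So $q_j-q_{j+1}$ is at least the probability that probe $j$ takes place and succeeds.

Let $\Gamma$ be given by Lemma D.1 for $A=U_1$. Then $\max_{U_1}p_t\ge\mathbb P_t(F\cap\Gamma\ne\emptyset)/(Ck)$. Condition on the history just before probe $j$, and apply (12) and (13). This gives

$$q_j-q_{j+1}\ge\frac\kappa k(q_j-\beta_k),\qquad q_j-q_{j+1}\ge p\,\mathbb P(Y\ge j).$$

The first inequality implies $q_{j_0+1}\le2\beta_k$ for $j_0=\lceil Ck\log k\rceil$. Summing the second over $j>j_0$ yields $\mathbb E\,Y\le j_0+2\beta_k/p$. For $k\asymp p^{-d/(d+s)}$, this is at most $Ck\log k$. By Markov's inequality, $\mathbb P(Y>n)\le\alpha/4$ for some $n\asymp k\log k$.

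Let $S$ be the set of queries in $U_1$ made by the masked run. On $\mathcal A$, the masked run is the true run and $\tau=\infty$. If also $\tau'=\infty$, then $|S|\le Y$. Thus $\mathbb P(\mathcal A,\ |S|\le n)\ge\alpha/2$.

On the event of Lemma C.2, we have $f_T^+=0$ and $f^*=-\gamma$. Therefore

$$\mathbb E\,r_T\ge\kappa\,n^{-s_c/d}(\log n)^{-1/2}\ge T^{-\nu_fs_c/(d(d+s))-o(1)}.$$

Let $s\uparrow s_c$. ∎

### Proof of Theorem 3.8(c)

Evaluate all vertices of the $h$-grid. Bisect every edge that has exactly one feasible endpoint, until the bracket has length at most $h^3$. This takes $Ch^{-d}\log(1/h)$ evaluations, so we may choose $h\asymp(\log T/T)^{1/d}$.

Let $s$ be admissible for both $\nu_f$ and $\nu_c$. Put $K=C\sqrt{\log T}$ and $\delta=3dKh^s$. Except with probability $T^{-3}$, we have $[f]_s,[c]_s\le K$. We show that on this event,

$$f_T^+\le f^*_\delta+\delta+2Bh^2. \tag{14}$$

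This is immediate if $f^*_\delta=f(x_0)$. Otherwise, Lemma A.2 gives an edge $e$ and a point $y\in e$ with $\bar c_e(y)\le0$ and $\bar f_e(y)\le f^*_\delta+\delta$. Since $\bar c_e$ is affine, the segment from some endpoint $a$ to $y$ is feasible.

If both endpoints are feasible, one of them has value at most $\bar f_e(y)$. If not, bisection ends with a feasible point $z$ and an infeasible point $z'$ such that $|z-z'|\le h^3$. Since $[a,y]$ is feasible, $y\in[a,z']$. The function $\bar f_e$ is affine with slope at most $2B/h$, so

$$\min\{f(a),f(z)\}\le\min\{\bar f_e(a),\bar f_e(z')\}+2Bh^2\le\bar f_e(y)+2Bh^2.$$

This proves (14). Lemma A.1 now gives $\mathbb E\,r_T\le T^{-s/d+o(1)}$. Let $s\uparrow\min\{\nu_f,s_c\}$. ∎
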